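# WHEN DOES MOMENTUM FIND THE GRADIENT? A SHARP THRESHOLD FOR GUIDED ZEROTH-ORDER SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Momentum-Aware Perturbation Sampling (MAPS) steers zeroth-order queries toward the optimizer's own momentum, with strength $\lambda$, on a random fraction $q$ of the steps. Its convergence bound sees these parameters only through their product. We ask whether mixing momentum and noise *within* a query has the same effect as alternating them *across* queries, and show that the two can differ by a factor of the dimension $d$. For a fixed gradient and momentum coefficient $\beta$, the squared cosine between momentum and gradient stays $O(1/d)$ for every fixed $\lambda<1$. For $\lambda=1$ and $0<q<1$, it reaches a positive dimension-free limit exactly when $\mathbb EY^{-2}<2\mathbb EY^{-1}$, where $Y=\sum_{k\ge1}\beta^kb_k$ and the $b_k$ are the scheduler's coin flips. We determine the limit and the entire transient. The same threshold decides whether the method keeps the $O(d/T)$ rate on smooth nonconvex objectives when its learning rate is $d$ times too small.

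## 1 INTRODUCTION

Zeroth-order (ZO) methods estimate gradients from function values, which makes them useful when backpropagation is too expensive (Nesterov & Spokoiny, 2017; Malladi et al., 2023). A random query captures about a $1/d$ fraction of the squared gradient norm. Momentum with a fixed coefficient improves this only by a constant factor, because it forgets old queries geometrically.

MAPS (Anonymous, 2027) and ConMeZO (Behric et al., 2026) let the momentum choose the next query. Both are motivated by the idea that momentum is a good prior for the gradient. However, the momentum is now built from queries that it selected, and neither paper determines what this feedback loop learns. MAPS also switches guidance off at random, as a safeguard against reinforcing a wrong direction. In its theorem, halving the activation probability is the same as halving the guidance strength.

We show that this scheduler can itself create alignment. Take a fixed gradient and $\beta=0.9$. Guiding every query at half strength leaves the squared cosine at $O(1/d)$ forever. Guiding half of the queries at full strength drives it above $0.83$ in every sufficiently large dimension. Neither of the two alternating samplers exceeds $O(1/d)$ when used alone.

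We make three contributions:

- We classify the triples $(\beta,q,\lambda)$ for which momentum aligns with a fixed gradient, and give an asymptotically exact alignment curve for these triples.
- We prove that fixed partial guidance never gives dimension-free alignment, for a single block or under block-wise gating.
- We prove a nonconvex guarantee above the threshold and a lower bound showing that the threshold is necessary for it.

## 2 RELATED WORK

**Momentum-Guided Sampling.** The MAPS bound worsens as guidance increases, so it does not identify a benefit of guidance. ConMeZO gains up to a factor $d$ per step *provided* that the momentum is well aligned. Its momentum recursion is our case $q=1$, with spherical instead of Gaussian exploration. Theorem 4.3 shows that the Gaussian version with fixed hyperparameters does not produce dimension-free alignment, even when the gradient never moves. Guided ES (Maheswaranathan et al., 2019) and CV-ZOD (Ryabchenko et al., 2026) give results in terms of the quality of a supplied hint.

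**Learning the Gradient from Past Queries.** The closest results are those of Meier et al. (2019) and Cheng et al. (2021). Their estimator projects the gradient onto the span of the previous direction and fresh orthogonal directions, using at least two directional derivatives per step. Meier et al. show that it aligns on linear functions. Cheng et al. discovered that it tolerates small learning rates. They proved this for convex objectives and left the nonconvex case to future work. We obtain this tolerance without convexity for MAPS, which uses one direction per step and no orthogonalization, and which has a threshold that their estimator lacks.

SEGA (Hanzely et al., 2018), LDSD (Parfenov et al., 2026) and residual tracking (Chayti et al., 2026) learn gradient information through dedicated updates. In the last of these, the memory parameter is tied to $d$. Here $\beta$ is fixed, and a memory of order $d$ emerges from the feedback.

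**Proof Tools.** We use Poisson-equation correctors (Benveniste et al., 1990) and exponential drift arguments (Hajek, 1982), and prove the versions we need.

## 3 PRELIMINARIES

Let $d\ge2$, $\beta\in(0,1)$, $\alpha=1-\beta$ and $q,\lambda\in[0,1]$. Draw $b_t\sim\mathrm{Bernoulli}(q)$ and $R_t\sim\mathcal N(0,I_d)$ independently. With $m_0=0$ and $u_t=m_t/\|m_t\|$, the method is

$$S_t=\sqrt{1-\lambda b_t}\,R_t+\sqrt{\lambda b_td}\;u_{t-1},\tag{1}$$

$$c_t=\langle\nabla f(\theta_t),S_t\rangle+e_t,\qquad m_t=\beta m_{t-1}+\alpha c_tS_t,\qquad\theta_{t+1}=\theta_t-\eta m_t.\tag{2}$$

Here $e_t$ is the error of the two-point difference. We omit the warmup, and draw $u_t$ uniformly from the unit sphere if $m_t=0$. Like the MAPS analysis, we treat one block, so our $q$ stands for the product of its block ratio and activation probability. Equation (2) is the update that MAPS-LOZO-M performs while its subspace is fixed.

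The **linear model** is the case $f(\theta)=\langle g,\theta\rangle$ with $\|g\|=1$ and $e_t=0$. There the momentum does not depend on the parameter update, so our results also apply to MAPS-ZO-Adam. We define the alignment

$$X_t=d\langle g,u_t\rangle^2\in[0,d].\tag{3}$$

A uniformly random direction has mean alignment $1$. Since $m_t$ lies in the span of $u_0,R_1,\dots,R_t$, whose law is rotation invariant, we always have $\mathbb EX_t\le\min\{t+1,d\}$.

## 4 METHODOLOGY

### 4.1 RESCALING THE MOMENTUM BY THE SCHEDULE

Let $0<q<1$, and extend the schedule by auxiliary independent flips $b_0,b_{-1},\dots$. Define

$$N_t=\sum_{k\ge0}\beta^kb_{t-k}=\beta N_{t-1}+b_t,\qquad h_t=\frac1{N_t},\qquad v_t=\frac{m_t}{\alpha dN_t}.$$

The momentum recursion becomes exactly

$$v_t=(1-b_th_t)\,v_{t-1}+\frac{h_t}{d}\,c_tS_t.\tag{4}$$

Consider the linear model with $\lambda=1$. An isotropic step adds to $v$ and forgets nothing. A guided step moves $v$ along its own line toward the projection of $g$, so it cannot increase $\|g-v\|$. While $v$ is small, an isotropic step lowers $d\|g-v\|^2$ by about $2h_t-h_t^2$ on average. This is negative after a long run without guidance. The balance is measured by

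$$Y=\sum_{k\ge1}\beta^kb_k,\qquad\gamma=(1-q)\,\mathbb E\Big[\frac2Y-\frac1{Y^2}\Big]\in[-\infty,1].\tag{5}$$

We have $\gamma=-\infty$ exactly when $\mathbb EY^{-2}=\infty$. Otherwise $\gamma=A(1-\chi)$, where

$$A=2(1-q)\,\mathbb EY^{-1},\qquad\chi=\frac{\mathbb EY^{-2}}{2\,\mathbb EY^{-1}}.$$

### 4.2 THEORETICAL ANALYSIS

Let $\mathcal F_t$ denote the history through step $t$, including $u_t$ and $N_0$. Constants $C,\kappa>0$ depend only on $(\beta,q)$ unless indicated otherwise.

**Assumption 4.1.** *The gradient of $f$ is $L$-Lipschitz, $f(\theta_1)-\inf f\le\Delta$, and*
$$\mathbb E\big[e_t^2(1+\|S_t\|^2/d)\mid\mathcal F_{t-1},b_t\big]\le\varsigma^2.$$

Exact directional derivatives give $\varsigma=0$. For $L$-smooth minibatch losses with unbiased gradients of covariance at most $(\sigma^2/d)I$, a two-point difference of radius $\mu$ gives $\varsigma^2=O(\sigma^2+L^2\mu^2d^2)$.

**Theorem 4.2 (Alignment Threshold).** *In the linear model, let $\lambda=1$ and $0<q<1$. For every $\varepsilon>0$, $d\ge2$ and $t\ge0$:*

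1. *If $\gamma>0$, then*
$$\mathbb E|X_t-\bar X_t|\le\varepsilon\bar X_t+C_\varepsilon,\qquad\text{where }\ \bar X_t=d\,(1-\chi)\big(1-e^{-At/d}\big).\tag{6}$$
2. *If $\gamma=0$, then $\mathbb EX_t\le\varepsilon\min\{t,d\}+C_\varepsilon$.*
3. *If $\gamma<0$, then $\mathbb EX_t\le C$.*

Above the threshold, $X_t\approx\gamma t$ for $1\ll t\ll d$, which is a constant fraction of the maximum $t+1$. For $t\gg d\gg1$, the squared cosine concentrates at $1-\chi$.

**Theorem 4.3 (All Other Samplers).** *In the linear model, if $q>0$ and $0<\lambda<1$, then*
$$\sup_{t,d}\mathbb EX_t\le\frac{230}{q\lambda(1-\lambda)(1-\beta)^2}.\tag{7}$$
*The supremum is also finite if $q\lambda\in\{0,1\}$.*

Corollary B.4 extends the case $0<\lambda<1$ to block-wise gating. We next let the gradient move.

**Theorem 4.4 (Nonconvex Convergence).** *Let $0<q<1$, $\gamma>0$, $\lambda\in[0,1]$ and $0<\eta\le\eta_0:=\alpha^2/(36Ld)$. Under Assumption 4.1, for every $T\ge1$,*
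$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le C\left[\Big(1-\lambda+\frac1d+\frac1T\Big)\frac{\Delta}{\eta T}+\frac{Ld\Delta}{T}+\varsigma^2\right].\tag{8}$$

**Theorem 4.5 (Lower Bound).** *For any parameters, let $M_T=\max_{t<T}\mathbb EX_t$ in the linear model. There is a convex $f$ satisfying Assumption 4.1 with $\varsigma=0$ such that*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\ge\min\Big\{\frac{L\Delta}2,\ \frac{\Delta}{8\eta TM_T}\Big\}.\tag{9}$$

For $\lambda\ge1/2$, we have $M_T\le\min\{T,d,C/(1-\lambda)\}$. Thus the first term of (8) is tight jointly in $\lambda,d,T$ and $\eta$ whenever it is below $L\Delta$.

**Corollary 4.6.** *Fix $(\beta,q,\lambda)$ and let $\varsigma=0$. The left side of (8) is $O(Ld\Delta/T)$, uniformly over $f$, $d$, $T\ge d$ and $\eta\in[\eta_0/d,\eta_0]$, if and only if $\lambda=1$, $0<q<1$ and $\gamma>0$.*

## 5 EVALUATING THE THRESHOLD

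**Proposition 5.1.** *Let $0<q<1$. If $q\le1-\beta^2$, then $\gamma=-\infty$. Otherwise,*
$$\frac{1-\beta}{2q\beta}\le\chi\le\frac{q\beta}{2(1-\beta)}\left(\sqrt{\frac q{q-1+\beta^2}}-1\right)^2.\tag{10}$$
*Some $q$ gives $\gamma>0$ if and only if $\beta>1/3$.*

*Proof.* Let $G$ be the first positive index with $b_G=1$. Then $Y=\beta^G(1+Y')$, where $Y'$ is a bounded copy of $Y$ independent of $G$. Hence $z=\mathbb EY^{-2}$ is finite exactly when $M=\mathbb E\beta^{-2G}$ is. This means $q>1-\beta^2$, and then $M=q/(q-1+\beta^2)$.

The function $\psi(s)=s/(1+\sqrt s)^2$ is concave, so $z=M\,\mathbb E\psi(Y^{-2})\le M\psi(z)$. Therefore $z\le(\sqrt M-1)^2$. Together with $z\ge(\mathbb EY^{-1})^2$ and $\mathbb EY^{-1}\ge1/\mathbb EY=\alpha/(q\beta)$, this gives (10). The lower bound exceeds $\alpha/(2\beta)$, and both bounds tend to this value as $q\uparrow1$, which proves the last claim. □

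Table 1: Limiting squared cosine for $t\gg d\gg1$. The intervals are rounded outward from (10).

| $\beta$ | $q$ | $\lambda$ | Limit |
|---|---|---|---|
| 0.9 | any | $<1$ | 0 |
| 0.9 | $\le0.19$ | 1 | 0 |
| 0.9 | 0.3 | 1 | [0.42, 0.82] |
| 0.9 | 0.5 | 1 | [0.83, 0.89] |
| 0.9 | 0.9 | 1 | [0.935, 0.939] |
| 0.9 | 1 | 1 | 0 |
| 0.99 | 0.5 | 1 | [0.989, 0.990] |

**Relation to the MAPS Experiments.** The main MAPS runs use gating and $\lambda\le0.5$, the regime of Corollary B.4. Its sensitivity study tries full guidance strength and the removal of gating separately, but never together. Theorem 4.2 concerns their combination, with one global normalization.

## 6 CONCLUSION

Self-guided momentum with fixed hyperparameters finds the gradient precisely when pure momentum queries alternate with isotropic ones and $\gamma>0$. The same condition widens the range of learning rates that attain the $O(d/T)$ rate by a factor of $d$. The gain is tolerance to the learning rate: the rate itself matches that of a tuned isotropic method. The noise term in (8) does not decay, so the bound is informative while the gradient exceeds the noise level. We have not treated subspace refreshes or several separately normalized blocks at $\lambda=1$.

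## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. No experiments were run.

## A BASIC ESTIMATES

When analyzing step $t$, we write $m,u,v,N,X$ for the values at time $t-1$, and use primes for time $t$. The symbols $b,R,S,c,e,h$ refer to step $t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Set
$$g=\nabla f(\theta_t),\qquad c^\circ=\langle g,S\rangle,\qquad w=\langle g,u\rangle,\qquad D=w-\|v\|,\qquad\delta=1-\lambda.$$

**Lemma A.1.** *Let $l=\lambda b$. Conditionally on $\mathcal F_{t-1}$ and $b$,*
$$\mathbb E[c^\circ S]=(1-l)g+ldwu,\qquad\mathbb E(c^\circ)^2=(1-l)\|g\|^2+ldw^2,$$
$$\mathbb E\|c^\circ S\|^2=(1-l)(d+2-2l)\|g\|^2+ld(d+4-4l)w^2\le3d\,\mathbb E(c^\circ)^2.$$

*Proof.* We have $S\sim\mathcal N(\sqrt{ld}\,u,(1-l)I)$, which gives the first line and $\mathbb E\|S\|^2=d$. The covariance of $(c^\circ)^2$ and $\|S\|^2$ is $2(1-l)^2\|g\|^2+4l(1-l)dw^2$, which gives the second line. These moments also appear in Lemma B.1 of the MAPS paper. □

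In the linear model,
$$\langle g,m_t\rangle=\alpha\sum_{i=1}^t\beta^{t-i}c_i^2>0\qquad\text{almost surely for }t\ge1.\tag{11}$$
Let $R_\perp$ be the part of $R$ orthogonal to $u$, and put $u_\perp=R_\perp/\|R_\perp\|$ and $\zeta=d\langle g,u_\perp\rangle^2$.

**Lemma A.2.** *In the linear model, $X'\le X+\zeta$. Conditionally on $\mathcal F_{t-1}$ and $b$, we have $\mathbb E\zeta\le2$ and $\mathbb Ee^{s\zeta}\le e^{4s}$ for $0\le s\le1/8$. Also $\mathbb Ee^{sX_0}\le e^{4s}$.*

*Proof.* The first claim holds because $u'\in\mathrm{span}(u,u_\perp)$. In law, $\zeta$ is dominated by $2(d-1)Z_1^2/\|Z\|^2=2\,\mathbb E[Z_1^2\mid Z/\|Z\|]$, where $Z\sim\mathcal N(0,I_{d-1})$. This bounds its mean. Jensen's inequality gives $\mathbb Ee^{s\zeta}\le(1-4s)^{-1/2}\le e^{4s}$. The same argument applies to $X_0$. □

The sequence $N_t\in(0,1/\alpha]$ is a stationary Markov chain, and $\beta N_t$ has the law of $Y$. Its transition operator is $P\phi(N)=(1-q)\phi(\beta N)+q\phi(\beta N+1)$. Define
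$$U(N)=\frac1{N^2},\qquad r(N)=(1-q)\Big(\frac2{\beta N}-\frac1{\beta^2N^2}\Big),\qquad r_1(N)=-\frac{2(1-q)}{\beta N},\qquad\omega=\frac{1-q}{\beta^2}.$$
Then $U\ge\alpha^2$, $h^2\le U/\beta^2$ and $PU\le\omega U+1$. If $\gamma>-\infty$, then $\omega<1$ by Proposition 5.1, $\mathbb EU(N_t)<\infty$, $\mathbb Er(N_t)=\gamma$ and $\mathbb Er_1(N_t)=-A$.

**Lemma A.3.** *Suppose $\gamma>-\infty$. For $F\in\{r,r_1\}$ there is $\phi_F$ with $-CU\le\phi_F\le0$ and $F+P\phi_F-\phi_F=\mathbb EF(N_0)$.*

*Proof.* The function $F$ is bounded above, $|F|\le CU$, and $|dF/dN|\le CN^{-3}$. Run two chains for $k$ steps with the same flips, one from $N$ and one from stationarity. They end within $\beta^k/\alpha$ of each other.

If the flips end in a one followed by $j<k$ zeros, both chains end at or above $\beta^j$. This event contributes at most $C(1-q)^j\beta^{k-3j}=C\omega^j\beta^{k-j}$ in absolute value to $P^kF(N)-\mathbb EF(N_0)$. These bounds are summable over $0\le j<k<\infty$. The event that all flips are zero contributes between $-C\omega^kU(N)$ and $C\omega^k$.

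Thus $\sum_{k\ge0}(P^kF-\mathbb EF(N_0))$ converges absolutely, solves the equation, and lies between $-CU$ and $C$. Subtract a constant. □

Our potential is
$$\Psi(g,v)=d\big(\|g\|^2-\|g-v\|^2\big)=dw^2-dD^2.$$
Write $\partial\Psi=\Psi(g,v')-\Psi(g,v)$ and $\Gamma=U\|g\|^2+dw^2+dD^2$, where $U=U(N)$. Note that $d\|v\|^2\le2\Gamma$.

**Lemma A.4.** *Let $0<q<1$. In the linear model with $\lambda=1$,*
$$\mathbb E_t\partial\Psi\ge r(N)+r_1(N)\frac Xd+\frac{q\alpha}2dD^2-\frac{CU}d.\tag{12}$$
*Under Assumption 4.1, for any $\lambda$ and $0<\iota\le\alpha/4$,*
$$\mathbb E_t\partial\Psi\ge(r(N)-C\iota U)\|g\|^2+\frac{q\alpha}2dD^2-\frac C\iota\Big[\Big(\delta+\frac1d\Big)\Gamma+U\varsigma^2\Big],\tag{13}$$
$$d\,\mathbb E_t\|v'\|^2\le C(\Gamma+U\varsigma^2).\tag{14}$$

*Proof.* By (4), $v'-v=h(Z+eS/d)$ with $Z=c^\circ S/d-bv$. Conditionally on $b$, put $I=d\langle g-v,\mathbb EZ\rangle$ and $Q=d\,\mathbb E\|Z\|^2$. For $b=0$, Lemma A.1 gives
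$$I=\|g\|^2-w\|v\|,\qquad Q=(1+2/d)\|g\|^2.$$
For $b=1$, we have $h\in[\alpha,1]$ and
$$I=dD^2+\delta\big(\langle g-v,g\rangle-dwD\big),$$
$$Q=dD^2+\delta\big((1+2\delta/d)\|g\|^2+(4\lambda-d)w^2+2(d-1)w\|v\|\big).$$
Both of the last two expressions are within $C\delta\Gamma$ of $dD^2$.

If $e=0$, the conditional mean of $\partial\Psi$ is $2hI-h^2Q$. In the setting of (12), this is at least $\alpha dD^2$ for $b=1$. For $b=0$ it equals
$$2h-h^2-2hX/d+2hwD-2h^2/d.$$
Use $2h|wD|\le\frac{q\alpha}2dD^2+2h^2/(q\alpha d)$ and average over $b$ to get (12).

In general, Young's inequality gives
$$\partial\Psi\ge2hd\langle g-v,Z\rangle-(1+\iota)h^2d\|Z\|^2-\iota\langle g-v,S\rangle^2-\frac{2h^2}\iota e^2\Big(1+\frac{\|S\|^2}d\Big).$$
The conditional mean of $\langle g-v,S\rangle^2$ is at most $2\|g\|^2+2\|v\|^2+b\,dD^2$. For $b=1$, the resulting coefficient of $dD^2$ is $2h-(1+\iota)h^2-\iota\ge\alpha/2$. For $b=0$, use $2h|w|\|v\|\le\iota h^2\|g\|^2+\|v\|^2/\iota$. Averaging over $b$ and using $\|v\|^2\le2\Gamma/d$ gives (13).

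Finally, the conditional mean of $d\|v'\|^2$ is at most $3(d\|v\|^2+h^2Q+h^2\varsigma^2)$, which gives (14). □

## B ALIGNMENT ANALYSIS

This appendix concerns the linear model. Lemmas B.1–B.3 assume $\lambda=1$ and $0<q<1$. In Lemmas B.1 and B.3, dimensions below a constant are absorbed into $C$, so we take $d$ large.

**Lemma B.1.** *If $\gamma>0$, then $\mathbb EX_t\ge\bar X_t-C$.*

*Proof.* Let $\Phi=\Psi+\phi_{r_1}(N)X/d$. Then $\Phi\le X\le\Phi+dD^2+CU$. Since $\phi_{r_1}\le0$, Lemma A.2 gives $\mathbb E_t[\phi_{r_1}(N')X']\ge P\phi_{r_1}(N)(X+2)$. Combining this with (12) and Lemma A.3 yields
$$\mathbb E_t\Phi'-\Phi\ge r(N)-\frac{AX}d+\frac{q\alpha}2dD^2-\frac{CU}d\ge r(N)-\frac{A\Phi}d-\frac{CU}d$$
for $d\ge2A/(q\alpha)$. Hence $\mathbb E\Phi_t\ge(1-A/d)\mathbb E\Phi_{t-1}+\gamma-C/d$, with $\mathbb E\Phi_0\ge-C$. Iterate and use $(1-A/d)^t\le e^{-At/d}$. □

For the upper bound, define
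$$n_t=\frac{\|m_t\|^2}{\alpha d\langle g,m_t\rangle}\quad(t\ge1),\qquad H(x)=(1-q)\,\mathbb E\Big[\frac{2(1-x)}Y-\frac1{Y^2}\Big].$$
Fix $\iota>0$. Put $\ell(x)=\gamma+\iota-Ax$ if $\gamma\ge0$, and $\ell\equiv0$ if $\gamma<0$. In both cases $\ell>H$ on $[0,1]$. Constants in the next two lemmas may depend on $\ell$.

**Lemma B.2.** *There are $\kappa>0$ and $j_0$ such that, for each $j\ge j_0$, there are $K_j,s_j>0$ with*
$$\mathbb E\big[e^{s(X_{t+j}-X_t-j\ell(X_t/d))}\mid\mathcal F_t\big]\le e^{-\kappa js}$$
*whenever $X_t\ge K_j$, $n_t\in[1,2/\alpha]$ and $0<s\le s_j$.*

*Proof.* We have $m=\alpha dnwu$. A guided step therefore gives $X'=X$ and $n'=\beta n+1$. For an isotropic step, put
$$a=\frac{c^2}{\beta n},\qquad\tilde a=\frac{2cw\langle u,R\rangle}{\beta n}+\frac{c^2\|R\|^2}{d\beta^2n^2}.$$
Expanding $\langle g,m'\rangle$ and $\|m'\|^2$ gives
$$n'=\beta n\,\frac{X+\tilde a}{X+a},\qquad X'=\frac{(X+a)^2}{X+\tilde a}=X+2a-\tilde a+\frac{(a-\tilde a)^2}{X+\tilde a}.\tag{15}$$

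Fix $j$ and take any sequence of dimensions and states with $X_t\to\infty$, $X_t/d\to x$ and $n_t\to n\in[1,2/\alpha]$. Then $d\to\infty$. In each isotropic step, $(c,\langle u,R\rangle)$ is conditionally a standard Gaussian pair with correlation $w$, and $\|R\|^2/d\to1$ in probability. By induction on $i\le j$, using (15), the increments of $X$ are bounded in probability, $w\to\sqrt x$, and $\beta n_{t+i-1}-Y_i\to0$ in probability, where
$$Y_i=\beta^in+\sum_{k=1}^{i-1}\beta^kb_{t+i-k}\ge\beta^j.$$
Consequently $X_{t+j}-X_t$ converges in law to
$$\Xi=\sum_{i=1}^j(1-b_{t+i})\Big[\frac{2z_i(z_i-\sqrt x\,\tilde z_i)}{Y_i}-\frac{z_i^2}{Y_i^2}\Big].$$
Here the $(z_i,\tilde z_i)$ are standard Gaussian pairs with correlation $\sqrt x$, independent of each other and of the flips.

The $i$th summand has mean $H_i(n,x)=(1-q)\mathbb E[2(1-x)/Y_i-1/Y_i^2]$, and the integrand is at most $1$. After reversing the order of the flips, $Y_i\to Y$ almost surely, uniformly in $n$. The reverse Fatou lemma gives $\limsup_iH_i(n^{(i)},x^{(i)})\le H(x)<\ell(x)$ along any subsequence with $x^{(i)}\to x$. By compactness, $\limsup_i\sup_{n,x}(H_i-\ell)<0$. Hence there are $\kappa$ and $j_0$ such that $\mathbb E\Xi-j\ell(x)\le-4\kappa j$ for all $j\ge j_0$ and all $(n,x)$.

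For fixed $j$, the second moment of $\Xi$ is bounded uniformly in $(n,x)$. We can thus choose $M>0$ with $\mathbb E\max\{\Xi-j\ell(x),-M\}\le-3\kappa j$ for all $(n,x)$. Let
$$\Theta=\max\{X_{t+j}-X_t-j\ell(X_t/d),\,-M\}.$$
By Lemma A.2, $\mathbb E[e^{|\Theta|/8}\mid\mathcal F_t]\le C_j$, so the means of $\Theta$ converge along every sequence considered above. A subsequence argument gives $K_j$ such that $\mathbb E[\Theta\mid\mathcal F_t]\le-2\kappa j$ whenever $X_t\ge K_j$ and $n_t\in[1,2/\alpha]$. For small $s$, Taylor's theorem yields $\mathbb E[e^{s\Theta}\mid\mathcal F_t]\le1-2\kappa js+C_js^2\le e^{-\kappa js}$. □

**Lemma B.3.** *Let $\xi_0=0$ and $\xi_{t+1}=\xi_t+\ell(\xi_t/d)$, and assume $d\ge A$ if $\gamma\ge0$. Then $\mathbb E(X_t-\xi_t)_+\le C$ for all $t$.*

*Proof.* By Cauchy–Schwarz and (11), $\alpha n_t\le\alpha\sum_i\beta^{t-i}\|S_i\|^2/d$. Each $\|S_i\|^2$ is either $d$ or $\chi_d^2$-distributed, so $\mathbb Ee^{\|S_i\|^2/4}\le2^{d/2}$. Jensen's and Markov's inequalities give
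$$\Pr(n_t>2/\alpha)\le(2/e)^{d/2}\le e^{-d/8}.\tag{16}$$

The increments of $\xi$ lie in $[0,\ell(0)]$. For $s\le1/8$, let $V_t=e^{s(X_t-\xi_t)}\le e^{d/8}$. Lemma A.2 gives
$$\mathbb E[V_{t+1}\mid\mathcal F_t,b_{t+1}]\le e^{4s}V_t.\tag{17}$$
If $X_t\ge\xi_t+K_j+j\ell(0)$, then $\xi_{t+j}-\xi_t\ge j\ell(X_t/d)$, because $\ell$ is nonincreasing. Otherwise $V_t\le C_j$. Therefore Lemma B.2 and (17) show that, on $\{n_t\ge1\}$, for $j\ge j_0$ and $s\le s_j$,
$$\mathbb E[V_{t+j}\mid\mathcal F_t]\le e^{-\kappa js}V_t+C_j+e^{d/8}\mathbf 1\{n_t>2/\alpha\}.\tag{18}$$

Fix an even $k\ge2j_0$, and let $t+G$ be the first guided step after $t$. Then $n_{t+G}\ge1$. If $G\le k/2$, apply (17) up to time $t+G$ and (18) for the remaining $k-G$ steps. If $G>k/2$, apply only (17). Using (16), we obtain $\mathbb EV_{t+k}\le\varrho(s)\mathbb EV_t+C_k$ for small $s$, where
$$\varrho(s)=\mathbb E\big[e^{4sG-\kappa ks/2};\,G\le k/2\big]+e^{4sk}\Pr(G>k/2).$$
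We have $\varrho(0)=1$ and
$$\varrho'(0)\le\frac4q-\frac{\kappa k}2\Pr(G\le k/2)+4k(1-q)^{k/2},$$
which is negative for large $k$. Fix such a $k$, and then a small $s$ with $\varrho(s)<1$. The first $k$ values of $\mathbb EV_t$ are bounded by (17), so $\sup_t\mathbb EV_t\le C$. Finally, $(X_t-\xi_t)_+\le V_t/s$. □

**Proof of Theorem 4.2.** If $\gamma<0$, then $\xi\equiv0$ and Lemma B.3 proves part 3. Otherwise
$$\xi_t=\frac{(\gamma+\iota)d}A\big(1-(1-A/d)^t\big).$$
For $\gamma=0$, this is at most $\iota\min\{t,d/A\}$, which proves part 2. For $\gamma>0$, the bound $e^{-At/d}-(1-A/d)^t\le C/d$ gives $\xi_t\le(1+\iota/\gamma)\bar X_t+C$. By Lemmas B.1 and B.3,
$$\mathbb E|X_t-\bar X_t|=2\,\mathbb E(X_t-\bar X_t)_+-\mathbb E(X_t-\bar X_t)\le\frac{2\iota}\gamma\bar X_t+C_\iota.$$
Take $\iota=\varepsilon\gamma/2$. □

**Proof of Theorem 4.3.** Let $q>0$ and $0<\lambda<1$. Put $\rho=\|m\|^2/d$, $K=3$ and $\Lambda=\rho+K(X+1)$. For either value of $b$, convexity and Lemma A.1 give
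$$\mathbb E_t[\rho'\mid b]\le\beta\rho+\alpha K(X+1)\le\Lambda.\tag{19}$$
Write $u'=u\cos\varphi+u_\perp\sin\varphi$. Then
$$X'=X+\zeta-d\big(w\sin\varphi-\langle g,u_\perp\rangle\cos\varphi\big)^2\le X+2\zeta-\tfrac12X\sin^2\varphi.$$

Condition on $b=1$. Then $\|m'\||\sin\varphi|=\alpha\sqrt\delta\,|c|\|R_\perp\|$. The symmetry $R\mapsto-R$ gives
$$\mathbb E\big[|c|\|R_\perp\|\big]\ge\big|\mathbb E[c\|R_\perp\|]\big|=\sqrt{\lambda X}\,\mathbb E\|R_\perp\|\ge\sqrt{\lambda Xd/\pi}.$$
The last step uses $\|z\|_2\ge\|z\|_1/\sqrt{d-1}$ on $\mathbb R^{d-1}$. Cauchy–Schwarz and (19) now imply $\mathbb E\sin^2\varphi\ge\alpha^2\lambda\delta X/(\pi\Lambda)$. With $\kappa_0=q\alpha^2\lambda\delta/(2\pi)$, it follows that
$$\mathbb E_tX'\le X+4-\kappa_0X^2/\Lambda.\tag{20}$$

Set $\vartheta=1/(3K)$ and $W=X+(2\kappa_0\vartheta^2/\alpha)\rho\le X+\vartheta\rho$. Since $X^2/\Lambda\ge2\vartheta X-\vartheta^2\Lambda$, inequalities (19) and (20) give
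$$\mathbb E_tW'-W\le4+\kappa_0\vartheta-\kappa_0\vartheta(X+\vartheta\rho)\le4+\kappa_0\vartheta(1-W).$$
As $\mathbb EW_0=1$, we get $\mathbb EX_t\le1+12K/\kappa_0$, which implies (7).

If $q\lambda=1$, then $u_t=\pm u_0$ and $\mathbb EX_t=1$. If $q\lambda=0$, the $c_i$ are independent standard Gaussians. Given them, the part of $m_t$ orthogonal to $g$ is centered Gaussian with covariance $\alpha^2\sum_i\beta^{2(t-i)}c_i^2\,I_{d-1}$. For $d\ge4$ and $t\ge5$,
$$\mathbb EX_t\le\frac d{d-3}\,\mathbb E\frac{(\sum_i\beta^{t-i}c_i^2)^2}{\sum_i\beta^{2(t-i)}c_i^2}.$$
The denominator dominates $\beta^8$ times a chi-square variable with five degrees of freedom, whose inverse square is integrable. Cauchy–Schwarz therefore gives a uniform bound. Smaller $d$ or $t$ are covered by $\mathbb EX_t\le\min\{t+1,d\}$. □

**Corollary B.4 (Block-wise Gating).** *Split the coordinates into $B\ge2$ separately normalized blocks of sizes $d_j\ge2$. On each active step, guide a fresh uniform subset $\mathcal S$ of fixed size $0<|\mathcal S|<B$. If $q>0$ and $0<\lambda<1$, then $\mathbb E\cos^2(g,m_t)\le C_{\lambda,B}/\min_jd_j$ for all $t$.*

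*Proof.* Let $w_j=\langle g_j,u_j\rangle$ in block $j$, and redefine $X=\sum_jd_jw_j^2$ and $\rho=\sum_j\|m_j\|^2/d_j$. Given $b$ and $\mathcal S$, the variable $c$ is Gaussian with $\mathbb Ec^2\le BX+1$. Since $\mathbb Ec^4\le3(\mathbb Ec^2)^2$ and $\mathbb E\|S_j\|^4\le2d_j^2$, inequality (19) holds with $K=3B^2$.

The map $a\mapsto\mathbb E|\sum_{j\in\mathcal S}a_j|$ is a norm on $\mathbb R^B$. Indeed, if all these subset sums vanish, exchanging two indices shows that the $a_j$ are equal, and hence zero. So on an active step $\mathbb E[|c|\|R_{j,\perp}\|]\ge\kappa_B\sqrt{\lambda Xd_j/\pi}$ for some $\kappa_B\in(0,1]$. Every block has exploration weight at least $\sqrt\delta$, and the blockwise variables $\zeta_j$ have total mean at most $2$. Summing the angle estimate over blocks gives (20) with $\kappa_0\kappa_B^2$ in place of $\kappa_0$. The rest of the proof is unchanged, and $\cos^2(g,m)\le\sum_jw_j^2$. □

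## C CONVERGENCE ANALYSIS

Write $g_t=\nabla f(\theta_t)$ and $w_t=\langle g_t,u_{t-1}\rangle$. By induction, $g_t$ and $m_t$ have finite second moments. All expectations below are then finite, because $U(N_t)\le\beta^{-2t}U(N_0)$ and $N_0$ is independent of the run.

**Lemma C.1.** *Under Assumption 4.1 and $\eta\le\eta_0$,*
$$\mathcal C_T:=\sum_{t=1}^T\mathbb E(c_t^\circ)^2=\sum_{t=1}^T\mathbb E\big[(1-q\lambda)\|g_t\|^2+q\lambda dw_t^2\big]\le\frac4\alpha\Big(\frac\Delta\eta+T\varsigma^2\Big).$$

*Proof.* Let $y_t=\langle g_t,m_t\rangle$, $y_0=0$ and $\mathcal M=\sum_{t\le T}\mathbb E\|m_t\|^2$. Convexity and Lemma A.1 give
$$\mathcal M\le\sum_{t\le T}\mathbb E\|c_tS_t\|^2\le6d\,\mathcal C_T+2dT\varsigma^2.$$
Smoothness gives $\sum_{t\le T}\mathbb Ey_t\le\Delta/\eta+L\eta\mathcal M/2$, and also
$$y_t\ge\beta y_{t-1}-L\eta\|m_{t-1}\|^2+\tfrac\alpha2\big((c_t^\circ)^2-e_t^2\big).$$
Unrolling and summing yields $\sum_{t\le T}\mathbb Ey_t\ge\frac\alpha2\mathcal C_T-\frac12T\varsigma^2-L\eta\mathcal M/\alpha$. Hence
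$$\frac\alpha2\mathcal C_T\le\frac\Delta\eta+\frac{T\varsigma^2}2+\frac{3L\eta d}\alpha\big(3\mathcal C_T+T\varsigma^2\big).$$
Use $L\eta d\le\alpha^2/36$ and rearrange. □

**Proof of Theorem 4.4.** Put $\tau=\delta+1/d+\eta Ld$, and let $\tau_0\in(0,1/2]$ be a constant chosen below. If $\tau>\tau_0$, then (8) follows from Lemma C.1 and $1-q\lambda\ge1-q$. Assume $\tau\le\tau_0$, so that $\lambda\ge1/2$.

Let $\phi=\phi_r-\gamma U$. Lemma A.3 and $PU\le\omega U+1$ give
$$-CU\le\phi\le0,\qquad r+P\phi-\phi\ge\gamma(1-\omega)U.\tag{21}$$
Define $\Phi_t=\Psi(g_{t+1},v_t)+\phi(N_t)\|g_{t+1}\|^2$. The gradient moves by at most
$$\|g_{t+1}-g_t\|\le L\eta\|m_t\|\le\tau\alpha N_t\|v_t\|.$$
Replacing $g_{t+1}$ by $g_t$ in $\Phi_t$ therefore changes it by at most
$$2\tau d\|v_t\|^2+C\big(\tau h_t\|g_t\|\|v_t\|+\tau^2\|v_t\|^2\big)\le C\tau\big(d\|v_t\|^2+U(N_{t-1})\|g_t\|^2\big).$$
Combining this with (13), (14) and (21) gives
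$$\mathbb E_t\Phi_t-\Phi_{t-1}\ge\big(\gamma(1-\omega)-C\iota\big)U\|g_t\|^2+\frac{q\alpha}2dD^2-\frac C\iota\big(\tau\Gamma+U\varsigma^2\big).$$

Fix $\iota$ so that the first coefficient is positive. Then fix $\tau_0$ so small that the terms $U\|g_t\|^2$ and $dD^2$ in $\Gamma$ are absorbed by half of the two positive terms. Taking expectations,
$$\mathbb E\Phi_t-\mathbb E\Phi_{t-1}\ge\kappa\,\mathbb E\|g_t\|^2-C\tau\,\mathbb E[dw_t^2]-C\varsigma^2.\tag{22}$$

We have $\Phi_{s-1}\le dw_s^2$, and $\mathbb E\Phi_0\ge-CL\Delta$ because $\|g_1\|^2\le2L\Delta$. Continue the run to time $2T$, sum (22) over $t<s$, and average over $s=T+1,\dots,2T$. This gives
$$\kappa\sum_{t=1}^T\mathbb E\|g_t\|^2\le\Big(\frac1T+C\tau\Big)\frac{\mathcal C_{2T}}{q\lambda}+CL\Delta+CT\varsigma^2.$$
Lemma C.1 and $L\Delta\le\tau\Delta/\eta$ yield (8). □

**Proof of Theorem 4.5.** Let $G^2=\min\{L\Delta,\ \Delta/(4\eta TM_T)\}$ and $\theta_1=0$. Let $f$ depend only on the first coordinate. Its slope is $G$ on $[-\Delta/(2G),\infty)$. To the left of this interval, the slope falls to zero at rate $L$ and then stays zero. This $f$ is convex and $L$-smooth, and its initial gap is $\Delta/2+G^2/(2L)\le\Delta$.

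Couple the run with the run on the linear function of slope $G$. In the linear run, Lemma A.1 and $M_T\ge1$ give $\mathbb Ec_t^2\le G^2M_T$. By (11), its loss decreases monotonically, by at most $\eta TG^2M_T\le\Delta/4$ in expectation. With probability at least $1/2$, the decrease is at most $\Delta/2$. On this event the two runs coincide and $\|\nabla f(\theta_t)\|=G$ for all $t\le T$, which proves (9). □

**Proof of Corollary 4.6.** Sufficiency follows from (8). In every other case, Theorems 4.2 and 4.3 give $\sup_TM_T=o(d)$. For $\eta=\eta_0/d$ and large $T$, the right side of (9) is then at least $(d/M_T)\,Ld\Delta/T$, and $d/M_T\to\infty$. □
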